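# Learn the Population, Then Intervene: Instance-Optimal Learning for Restless Bandits in Large Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Preventive health programs follow very many people for a short time and can visit only some of them each week. Choosing whom to visit is a restless multi-armed bandit (RMAB) problem in which every arm has its own unknown dynamics. No learning policy can beat the Bayes-optimal learner, which knows how the dynamics are distributed in the population but not who has which. We study how close one can come without this knowledge. For horizon $T$ and a number of arms $N$ that is at least a fixed polynomial in $T$, we give one learner whose regret on *every* mixing population is $O(\log T)$ times the Bayes-optimal regret, up to an additive $O(\log^2T)$ per arm. The factor falls to $O(\log\log T)$ as the cohort grows. No learner achieves a constant factor, even with three states and arbitrarily many arms. When $\log N\ge(\log T)^{1+\epsilon}$ our bounds match, and the optimal factor is
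$$\Theta\Big(\log\log T+\frac{\log T}{\log\log N}\Big).$$

## 1 Introduction

A health program rarely knows in advance who will respond to an intervention. Biswas et al. [2021] describe a maternal health service with about 2.3 million beneficiaries, each enrolled for 80 weeks. They model it as an RMAB with heterogeneous, unknown transition probabilities. Their algorithm, WIQL, keeps a Q-table for each beneficiary, and its analysis concerns the limit of infinite time.

In such a program, however, it is the cohort that is large. Each history says little, while the cohort may reveal a great deal. There may be only a few kinds of beneficiaries, or behavior between visits may predict the response to a visit. A learner designed for the right pattern can avoid most exploration. This leads to our question: *can one learner do nearly as well, on every population, as the best learner designed for that population?*

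Three things make this difficult: i) the population may have any structure; ii) everyone starts together, so the value of exploring today depends on histories longer than any yet observed; iii) the budget must be met at every step, and restless arms cannot be paused or reset.

**Contributions.** First, we give a learner, Pilot–Forecast–Restart (PFR), that competes with all learners on all mixing populations at once. It needs no indexability, global attractor, prior or features. Its two main ingredients are a way to forecast histories much longer than those observed, and a way to restart an unknown arm after a delay that is almost independent of its dynamics. Second, we show that every learner loses an unbounded factor on some three-state population. Finally, the two bounds determine the optimal factor up to a constant when $\ln N\ge(\ln T)^{1+\epsilon}$, and up to $O(\ln\ln T)$ for the remaining cohort sizes that we consider.

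## 2 Related Work

Whittle [1988] introduced RMABs and the relaxation in which the budget holds only on average. Exact planning is PSPACE-hard [Papadimitriou and Tsitsiklis, 1999], but relaxed solutions can be rounded when there are many arms [Zhang and Frazier, 2021; Zhang et al., 2025]. Our Lemma 1 is a simple result of this standard kind. Three further lines of work are close to ours.

The first gives guarantees for learning RMABs. These include convergence of Q-learning [Avrachenkov and Borkar, 2022], regret bounds that grow like $\sqrt T$ [Wang et al., 2023; Akbarzadeh and Mahajan, 2022], and sample complexity with a simulator [Wu et al., 2026]. They do not compare the learner with the best learner for the population at hand, whose regret can be zero. Classical instance optimality [Graves and Lai, 1997] fixes a known model class and lets $T\to\infty$.

The second shares information between individuals. Liang et al. [2024] use a hierarchical Bayesian model for online RMABs. They report that methods with the usual guarantees can perform close to random selection at moderate sample sizes. Meta-learning estimates a prior from earlier tasks [Kveton et al., 2021; Simchowitz et al., 2021]. We assume neither a parametric model nor earlier tasks. To our knowledge, neither of our bounds was known in this setting.

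The third is empirical Bayes [Robbins, 1956], from which we take our benchmark. Tian et al. [2017] and Vinayak et al. [2019] show that a population of coins can be learned more accurately than any one coin. We follow their use of polynomial approximation and moment matching, and we use one lemma of Vinayak et al. Our restart is an approximate Bernoulli factory, in the spirit of Nacu and Peres [2005]. Our lower bound adapts the shrinking-set adversary of online algorithms [Borodin et al., 1992].

## 3 Preliminaries

There are $N$ arms with a common finite state set $\mathcal S$, where $|\mathcal S|\ge2$. At each step $t=1,\dots,T$, the planner sees all states. It gives action $1$ (active) to exactly $M=\alpha N$ arms and action $0$ (passive) to the rest.

The *type* of an arm is $\theta=(x,\mathcal P)$, its initial state and its transition kernel. An arm in state $s$ under action $a$ moves to $s'$ with probability $\mathcal P(s,a,s')$, independently of the other arms. It earns a known reward $R(s,a,s')\in[0,1]$.

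It is convenient to draw transitions in advance. For each $(s,a)$, an arm has a *stack* of independent samples from $\mathcal P(s,a,\cdot)$, and its $j$-th use of $(s,a)$ reads the $j$-th sample. An arm *acts randomly* if it is active with probability $\alpha$, independently at each step.

## 4 The Model

Types are drawn independently from an unknown distribution $G$, the *population*. Fix an integer $D$ and a number $\eta>0$ with $\eta\le\alpha\le1-\eta$. We call $G$ *mixing* if, for almost every type, all entries of
$$Q=\big((1-\alpha)\mathcal P(\cdot,0,\cdot)+\alpha\mathcal P(\cdot,1,\cdot)\big)^D$$
are at least $\eta$. Only random play has to mix. In particular, a state may be reachable only through an intervention, as in the engagement data of Biswas et al. [2021].

A *learner* is a policy that does not see the kernels. Let $\mathrm{OPT}_h$ be the expected $h$-step reward of the optimal policy that does see them. The regret $\mathrm{Reg}_h(\pi,G)$ is $\mathrm{OPT}_h$ minus the expected $h$-step reward of the learner $\pi$. Put
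$$\mathrm{Reg}^*_h(G)=\inf_\pi \mathrm{Reg}_h(\pi,G).$$
The infimum includes learners built with full knowledge of $G$.

**Definition 1.** The *competitive ratio* of $\pi$ is
$$\sup_{G\text{ mixing}}\ \frac{\mathrm{Reg}_T(\pi,G)}{\mathrm{Reg}^*_T(G)+N\ln T}.$$

An additive term is needed because $\mathrm{Reg}^*_T$ can vanish. For example, let the next state depend only on the action, let half of the population benefit from intervention, and let the initial state reveal which half. For $N\ge T$, WIQL has regret $\Omega(NT)$ on this population, since it selects arms at random with probability $N/(N+t)\ge1/2$. A worst-case regret bound of order $N\sqrt T$ only gives a ratio of about $\sqrt T$.

**Single-arm relaxation.** A *rule* is a randomized policy for one arm that sees only that arm's history. It is *balanced* for $G$ if, when $\theta\sim G$, it is active with probability exactly $\alpha$ at each step. Let $W_h(G)$ be the largest $h$-step expected reward of a balanced rule.

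Put $d=2|\mathcal S|^2$. The posterior on $\theta$ depends only on the initial state and the $d$ transition counts. So $W_h(G)$ is the value of a constrained MDP with at most $|\mathcal S|^2(h+1)^d$ states, and the usual linear program over occupation measures gives an optimal rule.

Throughout, $c$ and $C$ denote positive constants that depend only on $|\mathcal S|,D,\eta$, and $T$ is larger than such a constant.

## 5 Pilot–Forecast–Restart (PFR)

PFR works in epochs. After $t$ steps it plans ahead for
$$H(t)=\Big\lfloor c_0\,t\,\frac{\min\{t,\ln N\}}{\ln T}\Big\rfloor$$
steps. The constants $c_0,c_1,C_1$ in this section are fixed in Appendix A.

> **Algorithm 1: PFR**
>
> 1. Reserve $\lceil\sqrt N\rceil$ *pilot* arms, which always act randomly. The other arms request random actions for the first $t_1=\lceil C_1\ln T\rceil$ steps.
> 2. For $k=1,2,\dots$, while $t_k<T$:
>    - Set $h_k=\min\{H(t_k),T-t_k\}$ and $t_{k+1}=t_k+h_k$.
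>    - Fit a population $\hat G_k$ to the first $t_k$ steps of the pilots.
>    - Compute a balanced rule $\phi_k$ that attains $W_{h_k}(\hat G_k)$.
>    - During steps $t_k+1,\dots,t_{k+1}$, each non-pilot arm restarts and then requests the actions of $\phi_k$, as if newly enrolled.
> 3. At every step, round the requests so that exactly $M$ arms are active.

**Fitting.** At time $t$, let $n=\lfloor c_1t\rfloor$. For each pilot and each $(s,a)$, split the first $|\mathcal S|n$ observed outcomes into blocks of length $n$, one for each $s'$. Count the occurrences of $s'$ in block $s'$. The pilot's *summary* is its initial state together with these $d$ counts. If it has too few observations, set the counts to zero.

Let $\mathcal B_n(G)$ be the joint law of $x$ and of conditionally independent $\mathrm{Bin}(n,\mathcal P(s,a,s'))$ counts, when $(x,\mathcal P)\sim G$. We choose $\hat G$ to minimize the $\ell_1$ distance from $\mathcal B_n(\hat G)$ to the empirical law of the summaries. The minimum is over populations whose kernel entries are multiples of $1/N$. This too is a linear program, so PFR runs in polynomial time for fixed $|\mathcal S|$.

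**Restarting.** The arm acts randomly until a stopping time at which it is back in its initial state. Stopping at the first return would make the delay depend on the type, which could unbalance the budget. Lemma 3 gives a stopping time whose law is almost the same for all types.

**Rounding.** An arm is *spoiled* once one of its requests has been overruled. At each step we grant the pilots' requests, assign actions to spoiled arms freely, and overrule as few other arms as possible.

## 6 Theoretical Results

We first bound the regret of PFR and then give a lower bound for all learners. Complete proofs are in the Appendix.

**Theorem 1.** *Let $N\ge T^{60|\mathcal S|^2}$. The number of epochs of PFR is*
$$K\le C\Big(\ln\ln T+\frac{\ln T}{\ln(\ln N/\ln T)}\Big),$$
*and for every mixing population $G$,*
$$\mathrm{Reg}_T(\mathrm{PFR},G)\le\sum_{k=1}^K\min\{\mathrm{Reg}^*_{h_k}(G),\mathrm{Reg}^*_T(G)\}+CKN\ln T .$$
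*In particular, its competitive ratio is $O(K)=O(\ln T)$.*

*Proof sketch.* The probability of any event in an $h$-step history is a polynomial in the kernel. It is well approximated in degree about $\sqrt{h\ln T}$, so short pilot histories determine it. Hence $\phi_k$ is almost Bayes-optimal for its epoch. Restarting costs $O(\ln T)$ per arm and preserves balance. See Appendix A. □

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(a) Fix $\gamma>0$. If for each $h\le T$ some learner has $h$-step regret at most $BNh^\gamma$ on $G$, then PFR has regret $O(BNT^\gamma+N\ln^2T)$.*

*(b) Suppose the pilot was run beforehand on other individuals from $G$, for $t\le T$ steps with $H(t)\ge T$. Then a learner that uses these data has regret at most $\mathrm{Reg}^*_T(G)+CN/T$.*

Thus PFR inherits any polynomial rate with no logarithmic factor. In (b), the required pilot length has order $\sqrt{T\ln T}+T\ln T/\ln N$. Without a head start, an unbounded loss is unavoidable.

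**Theorem 2.** *Consider three states, with rewards $1,\frac12,0$ for arriving in them, and let $\alpha=\frac12$, $D=1$, $\eta=\frac1{10}$. For every even $N\ge T^2$, every learner has competitive ratio at least*
$$c\Big(\ln\ln T+\frac{\ln T}{\ln\ln N}\Big).$$

*Proof sketch.* Some slots must be filled from $2^K$ groups of arms, and an arm that is used for long must first undergo a costly test. Arms can also have small defects that matter at $K$ successive time scales. In one group, every small defect can be read from ordinary behavior before it matters. The Bayes-optimal learner tests only that group. Statistics of the whole cohort reveal the identity of this group only one bit per time scale. After each bit, half of the tested arms in use turn out to be in a wrong group, and their replacements must be tested. See Appendix B. □

**Corollary 2.** *In the setting of Theorem 2, fix $\epsilon>0$. If $T$ is large and $\ln N\ge(\ln T)^{1+\epsilon}$, then the optimal competitive ratio is $\Theta(\ln\ln T+\ln T/\ln\ln N)$.*

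*Proof.* Here $\ln(\ln N/\ln T)\ge\frac{\epsilon}{1+\epsilon}\ln\ln N$, so the two theorems match. □

## 7 Conclusion and Discussion

In a large cohort, prior knowledge of the population improves regret by at most a logarithmic factor, apart from a polylogarithmic term per arm. This covers clusters, predictive behavior and any other structure. A larger cohort reduces the factor, but never below order $\ln\ln T$.

Our results are theoretical. We have not optimized the exponent in the condition on $N$, and Theorem 1 gives no numerical guarantee for an 80-week program. The hard populations allow all transitions, so Theorem 2 does not cover the narrower transition structure of Biswas et al. [2021]. For polynomial $N$, the gap between $\ln T/\ln\ln T$ and $\ln T$ remains open.

## Appendix A: Proof for Pilot–Forecast–Restart

### A.1 Reduction to one arm

An *informed rule* may see $\theta$, and may choose its starting state at random as a function of $\theta$. Let $U_h$ be the supremum of the $h$-step expected rewards of balanced informed rules. Let $\varepsilon_h(G,G')$ be the supremum, over ordinary rules, of the total variation distance between the laws of the $h$-step history under $G$ and under $G'$.

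The first lemma does not use mixing.

**Lemma 1.**

*(a) Every learner earns at most $NW_h(G)$ in $h$ steps, and $\mathrm{OPT}_h\le NU_h$.*

*(b) Suppose at most $\min\{M,N-M\}$ pilots act randomly, and the requests of each other arm depend only on that arm and the pilots. Let $V_t$ be the number of active arms in the ideal run, in which all requests are granted. Then rounding loses at most $h\sum_{t\le h}\mathbb E|V_t-M|$ in expected reward.*

*(c) $W_h(G')\ge W_h(G)-2h^2\varepsilon_h(G,G')$.*

*Proof.* (a) Watch a uniformly random arm. The types and stacks of the other arms are independent of its own, so they act as private randomness. The arm therefore follows a rule, which is informed if the policy sees the kernels. The rule is balanced because exactly $M$ arms are active.

(b) Use the same stacks and randomness in both runs. Unspoiled arms then behave identically in the two. At step $t$, one feasible choice gives every arm its action from the ideal run and then changes $|V_t-M|$ non-pilot arms. So at most $|V_t-M|$ arms become spoiled at that step. Each spoiled arm loses at most $h$.

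(c) Write $\varepsilon=\varepsilon_h(G,G')$. Run the optimal rule for $G$ on $N'$ arms from $G'$, with budget $\alpha N'$. The ideal run earns at least $N'(W_h(G)-h\varepsilon)$, and $\mathbb E|V_t-\alpha N'|\le N'\varepsilon+\sqrt{N'}$. Apply (b), then (a), and let $N'\to\infty$ through multiples of $N$. □

From now on, $G$ is mixing and $N\ge T^{30d}$.

**Lemma 2.** *There is a $\rho\in[0,1]$ such that $\mathrm{OPT}_T\le N(T\rho+C)$ and, for all $h\le T$,*
$$N\big(h\rho-W_h(G)\big)\le\min\{\mathrm{Reg}^*_h(G),\mathrm{Reg}^*_T(G)\}+CN.$$

*Proof.* Cut a balanced rule into two parts. The second part is a balanced informed rule, since an informed rule can simulate the first part. Hence
$$U_{h+h'}\le U_h+U_{h'},\qquad W_T\le W_h+U_{T-h}.\tag{1}$$

Next take a balanced informed rule with starting law $\mu_\theta$. An arm of known type can imitate it from any state. It acts randomly for $D$ steps. If it moved from $s$ to $s'$, it accepts with probability $\eta\mu_\theta(s')/Q(s,s')\le1$, and otherwise it tries again. After acceptance it follows the rule.

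Each trial succeeds with probability exactly $\eta$ and, on success, leaves the state with law $\mu_\theta$. The delay is therefore independent of $\theta$ and has mean $C_0=D/\eta$. So the delayed rule is balanced, and truncating it to the original length loses at most $C_0$.

It follows that $U_{h+h'}\ge U_h+U_{h'}-C_0$. Thus $U_h$ is subadditive and $U_h-C_0$ is superadditive. Fekete's lemma gives a $\rho$ with
$$h\rho\le U_h\le h\rho+C_0 .$$
With Lemma 1(a), this proves the bound on $\mathrm{OPT}_T$.

Now let all arms imitate a nearly optimal informed rule from their initial states. Lemma 1(b) gives
$$\mathrm{OPT}_h\ge N(U_h-C_0)-h^2\sqrt N\ge N(h\rho-C).$$
So $\mathrm{Reg}^*_h\ge N(h\rho-W_h)-CN$ for every $h\le T$. Finally, (1) gives $h\rho-W_h\le T\rho-W_T+C_0$. □

### A.2 Restarting an unknown arm

**Lemma 3.** *There is a procedure that, given a target state $x$, acts randomly and stops after $\sigma$ steps with the arm in state $x$. It does not use the kernel. For every mixing kernel, starting state and target, the law of $\min\{\sigma,T\}$ is within $T^{-3}$ in total variation of that of $\min\{\sigma_0,T\}$. Here $\sigma_0$ has a fixed law with mean at most $C\ln T$.*

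*Proof.* Observe the arm every $D$ steps, which gives a Markov chain with kernel $Q$. A trial has three phases, whose lengths are counted in steps of this chain.

The first phase has $\lceil2j/\eta\rceil+1$ steps. Except with probability $Ce^{-cj}$, it contains at least $j$ transitions from every state. Let $Y_s$ be the number of the first $j$ transitions from $s$ that land in $x$, and set
$$Z_s=\min\Big\{1,\ \frac{\eta(j+1)}{2(Y_s+1)}\Big\}.$$
If there are too few transitions, set $Z_s=0$. For $Y\sim\mathrm{Bin}(j,q)$ we have
$$\mathbb E\frac{j+1}{Y+1}=\frac{1-(1-q)^{j+1}}q .$$
The cap at $1$ matters only if $Y_s<\eta j/2$. This has probability at most $e^{-cj}$, because $Q(s,x)\ge\eta$. Hence
$$\Big|\mathbb EZ_s-\frac{\eta}{2Q(s,x)}\Big|\le Ce^{-cj}.$$

The second phase has $j$ steps. Given the first phase, its final state $s$ has law within $(1-\eta)^j$ of the stationary law $\nu$ of $Q$.

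The third phase is one step. If it lands in $x$, we stop with probability $Z_s$.

Up to an error of $Ce^{-cj}$, the trial succeeds with probability
$$\sum_s\nu(s)\,Q(s,x)\,\frac{\eta}{2Q(s,x)}=\frac\eta2 .$$
Choose $j=O(\ln T)$ so that the error is at most $T^{-4}$, and repeat trials until one succeeds. At most $T$ trials fit in $T$ steps. So we can take $\sigma_0$ to be the length of a trial times a geometric variable with parameter $\eta/2$. □

### A.3 Forecasting

We use the following result [Vinayak et al., 2019, Lemma 4.4]. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m<n$. Then there is a function $g_m$ such that, for all $p\in[0,1]$,
$$\mathsf T_m(2p-1)=\mathbb E\,g_m(\mathrm{Bin}(n,p)),\qquad |g_m|\le(n+1)e^{m^2/n}.\tag{2}$$

**Lemma 4.** *Consider $d$ independent coins with biases $p\in[0,1]^d$. Let $F(p)$ be the mean of a $[0,1]$-valued function of $\ell$ flips of each coin. For $1\le k<n$, there is a function $g$ of the head counts in $n$ flips of each coin such that, for all $p$,*
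$$|\mathbb E_pg-F(p)|\le(2\ell+1)^de^{-k^2/(2\ell)},\qquad |g|\le\big((2k+1)(n+1)\big)^de^{dk^2/n}.$$

*Proof.* Substitute $p_j=\cos^2(\varphi_j/2)$. Then $F$ is a trigonometric polynomial that is even and of degree at most $\ell$ in each variable. So
$$F=\sum_{m\in\{-\ell,\dots,\ell\}^d}\hat F(m)\prod_j\cos(m_j\varphi_j),$$
where the Fourier coefficients $\hat F(m)$ are real and bounded by $1$ in absolute value.

If $\varphi_j$ has imaginary part $y$, then $|p_j|+|1-p_j|=\cosh y\le e^{y^2/2}$. Hence $|F|\le e^{\ell y^2/2}$ when the other variables are real. Shifting the contour in $\varphi_j$ by $|m_j|/\ell$ gives
$$|\hat F(m)|\le e^{-m_j^2/(2\ell)}\quad\text{for each }j.$$
Discard the terms with $\max_j|m_j|>k$. In the remaining terms, apply (2) to each factor $\cos(m_j\varphi_j)=\mathsf T_{|m_j|}(2p_j-1)$. □

**Lemma 5.** *The constants $c_1,c_0,C_1$ can be chosen so that, for $t_1\le t\le T$, the population $\hat G$ fitted at time $t$ satisfies $\mathbb E\,\varepsilon_{H(t)}(G,\hat G)\le T^{-3}$.*

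*Proof.* At every $(D+1)$-th step, a pilot uses a given pair $(s,a)$ with probability at least $\eta^2$, conditionally on the earlier such steps. Take $c_1=\eta^2/(4|\mathcal S|(D+1))$. Then a pilot has too few observations with probability at most $Ce^{-c_2t}$, for some $c_2>0$.

Otherwise its summary equals the one computed from its stacks, which has law $\mathcal B_n(G)$. There are $|\mathcal S|(n+1)^d$ possible summaries and $\lceil\sqrt N\rceil$ independent pilots. Rounding kernels to the grid moves $\mathcal B_n(G)$ by at most $2dn/N$. The choice of $\hat G$ and the triangle inequality now give
$$\mathbb E\|\mathcal B_n(\hat G)-\mathcal B_n(G)\|_1\le CT^d\big(N^{-1/4}+e^{-c_2t}\big).\tag{3}$$

Any arm can be simulated from $d$ coins with biases $\mathcal P(s,a,s')$. To draw a transition from $(s,a)$, choose $s'$ uniformly, flip its coin, and accept on heads. An attempt succeeds with probability $1/|\mathcal S|$, and the accepted state has the correct law. With $\ell=2|\mathcal S|H(t)$ attempts, we obtain $H(t)$ transitions except with probability $e^{-H(t)/4}$.

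Fix a rule and an event of its $H(t)$-step history. For each initial state, the probability of this event is therefore within $e^{-H(t)/4}$ of a function $F$ as in Lemma 4. Apply that lemma with
$$k=\big\lceil\sqrt{2\ell(2d+5)\ln T}\,\big\rceil .$$
Since $\ell\le CT^2$, the approximation error is at most $CT^{-5}$. Also $k^2\le Cc_0t\min\{t,\ln N\}$, with $C$ independent of $c_0$. Choose $c_0\le1$ so small that
$$k<n,\qquad dk^2/n\le\min\{c_2t/2,\ (\ln N)/8\}.$$
Then $|g|\le CT^{2d}\min\{e^{c_2t/2},N^{1/8}\}$.

These bounds hold for all rules, events and types, mixing or not. Integrating against $G$ and $\hat G$ and using (3), we obtain
$$\mathbb E\,\varepsilon_{H(t)}(G,\hat G)\le2e^{-H(t)/4}+CT^{-5}+CT^{3d}\big(N^{-1/8}+e^{-c_2t/2}\big).$$
We have $H(t)\ge\lfloor c_0t\rfloor$, $N\ge T^{30d}$ and $d\ge8$. So the right side is at most $T^{-3}$ for large $C_1$. We also require $C_1\ge2/c_0$. □

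### A.4 Proofs of Theorem 1 and Corollary 1

*Number of epochs.* Ignore the last epoch. While $t_k\le\ln N$, the quantity $v_k=c_0t_k/\ln T$ satisfies $v_1\ge2$ and $v_{k+1}\ge v_k^2$. There are thus $O(\ln\ln T)$ such epochs. Afterwards,
$$\frac{t_{k+1}}{t_k}\ge1+\frac{c_0}2\cdot\frac{\ln N}{\ln T}\ge\Big(\frac{\ln N}{\ln T}\Big)^{c_0/2}.$$
This gives the bound on $K$.

*Balance.* Consider the ideal run and condition on the pilots. The other arms are independent and identically distributed. Write $\varepsilon_k=\varepsilon_{h_k}(G,\hat G_k)$. Let $a_\theta(j)$ be the probability that $\phi_k$ is active at its $j$-th step on type $\theta$.

Given $\theta$, the history after the restart is independent of $\sigma$. So a non-pilot arm is active at step $u$ of epoch $k$ with probability
$$\mathbb E_{\theta\sim G}\Big[\alpha\Pr\nolimits_\theta(\sigma\ge u)+\sum_{v<u}\Pr\nolimits_\theta(\sigma=v)\,a_\theta(u-v)\Big].$$
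Replacing $\sigma$ by $\sigma_0$ changes this by at most $T^{-3}$. Since $\phi_k$ is balanced for $\hat G_k$, we have $|\mathbb E_Ga_\theta(j)-\alpha|\le\varepsilon_k$. The probability is therefore within $\varepsilon_k+T^{-3}$ of $\alpha$.

Lemma 5 gives $\mathbb E|V_t-M|\le2NT^{-3}+\sqrt N$. By Lemma 1(b), rounding loses at most $CN$ in total.

*Reward.* The delay costs an arm at most $\mathbb E\min\{\sigma,T\}\le C\ln T$. So in epoch $k$ of the ideal run, a non-pilot arm earns at least
$$W_{h_k}(\hat G_k)-T\varepsilon_k-C\ln T\ \ge\ W_{h_k}(G)-3T^2\varepsilon_k-C\ln T,$$
by Lemma 1(c). Ignoring the pilots costs at most $\lceil\sqrt N\rceil T\le N$. Hence PFR earns at least
$$N\sum_kW_{h_k}(G)-CKN\ln T .$$
Since $T=t_1+\sum_kh_k$, Lemma 2 gives
$$\mathrm{Reg}_T(\mathrm{PFR},G)\le\sum_kN\big(h_k\rho-W_{h_k}(G)\big)+CKN\ln T.$$
Applying Lemma 2 to each term proves Theorem 1. □

For Corollary 1(a), note that $h_k\le t_{k+1}\le T$, and that $t_1,\dots,t_K$ grow at least geometrically. Thus $\sum_kh_k^\gamma=O(T^\gamma)$.

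For (b), run an optimal rule for $W_T(\hat G)$ from the first step, with rounding and no restart. With $\varepsilon=\varepsilon_T(G,\hat G)$, the same estimates give an expected reward of at least
$$NW_T(G)-4NT^2\,\mathbb E\varepsilon-T^2\sqrt N\ge NW_T(G)-CN/T.$$
Lemma 1(a) completes the proof. □

## Appendix B: Proof of the Lower Bound

### B.1 The populations

In this appendix, set
$$\Lambda=\lceil\ln T\rceil,\qquad K=\Big\lfloor\tfrac1{50}\max\Big\{\ln\ln T,\frac{\ln T}{\ln\ln N}\Big\}\Big\rfloor,\qquad \omega=\frac{2^{-K}}{20}.$$
For large $T$ we have $2\le K\le\Lambda$ and $\omega N\ge\sqrt N$. Starting from $B_0=2^K\Lambda$, define
$$r_k=\Lambda^2B_k^2,\qquad n_k=\Lambda^3r_k,$$
$$m_{k+1}=\min\{2n_k+1,\lceil3\log_2N\rceil\},\qquad B_{k+1}=\Lambda^3m_{k+1}B_k.$$
At time $r_k$, the $k$-th signal of an arm will become readable. Until time $n_k$, all later signals will be invisible even to the whole cohort.

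These definitions give $B_{k+1}\le\min\{B_k^{12},(\ln N)^5B_k\}$. Using whichever bound corresponds to the maximum in the definition of $K$, we get $\ln B_K\le(\ln T)/7$. Hence $n_K\le B_K^7\le T$.

Put $\Gamma=\sqrt{r_0}$ and $\Delta_k=\Gamma/r_k$. Then $\Gamma\omega=\Lambda^2/20$, and
$$r_0\Delta_0^2=1,\qquad n_k\Delta_k^2\le1\ \ (k\ge1),\qquad \sum_k\Delta_k\le2\Delta_0,\qquad \sum_{j>k}\frac{m_j}{B_j}\le\frac1{8B_k}.\tag{4}$$

The states are $\mathsf S,\mathsf P,\mathsf L$, with arrival rewards $1,\frac12,0$. An arm has parameters $p$ and $\beta$. From any state, action $a$ leads to $\mathsf S,\mathsf P,\mathsf L$ with probabilities
$$\frac{1-p}2+a\beta,\qquad p,\qquad\frac{1-p}2-a\beta .$$
The mean reward is $\frac12+a\beta$. Since the current state plays no role, we give each arm just one active stack and one passive stack.

For $w\in\{0,1\}^K$, the population $G_w$ is defined as follows. With probability $\frac12-\omega$, an arm is *sure*: it starts in $\mathsf S$ and has $p=\frac14$ and $\beta=\frac15$. Otherwise it is a *candidate*, which starts in $\mathsf P$ and draws the following independently:

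- a uniform *label* $u\in\{0,1\}^K$;
- *defects* $b_0\sim\mathrm{Ber}(\frac12)$ and $b_1,\dots,b_K\sim\mathrm{Ber}(\frac1{2K})$;
- *decoys* $b'_1,\dots,b'_K\sim\mathrm{Ber}(\frac1{2K})$.

A candidate *$k$-matches* if $u$ and $w$ agree in their first $k$ bits. Its *signals* $J_1,\dots,J_K$ are then drawn independently. The signal $J_k$ is $\mathrm{Bin}(m_k,\frac12)$, conditioned to have parity $b_k$ if the candidate $k$-matches and parity $b'_k$ otherwise. Finally,
$$y=\sum_{j=1}^Ku_j2^{-j}+\sum_{k=1}^K\frac{J_k}{B_k},\qquad p=\frac{1+y}4,\qquad\beta=\frac1{10}-\sum_{k=0}^Kb_k\Delta_k .$$
By (4), $p\in[\frac14,\frac12]$ and all transition probabilities are at least $\frac3{20}$. So $G_w$ is mixing.

At each step, charge a policy $\frac1{10}$ for each passive sure arm and $\sum_kb_k\Delta_k$ for each active candidate. Let $\mathrm{Loss}$ be the expected total charge, and let $N_{\rm sure}$ be the number of sure arms. Since exactly $M$ arms are active, the expected reward is
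$$T\Big(\frac N2+\frac M{10}+\frac{\mathbb EN_{\rm sure}}{10}\Big)-\mathrm{Loss}.$$

### B.2 A learner that knows the population

**Lemma 6.** *For every $w$, $\mathrm{Reg}^*_T(G_w)\le C\Gamma\omega N$. Every learner has regret at least its $\mathrm{Loss}$ minus $2N$.*

*Proof.* **Decoding.** For $0\le k\le K$, let $y_k$ be $y$ without the signals after the $k$-th. It is a multiple of $1/B_k$. By (4), it lies within $1/(8B_k)$ of $y$ and determines $u,J_1,\dots,J_k$.

Arrivals in $\mathsf P$ are independent with probability $p$, whatever the actions. After $r_k$ steps, their frequency is within $1/(16B_k)$ of $p$, except with probability $2e^{-\Lambda^2/128}$. Rounding then recovers $y_k$. So the expected number of arms that are ever decoded wrongly is at most $N/T$.

**Testing.** For each candidate, sum the quantities $(\text{reward}-\frac35+\frac{\Delta_0}2)$ over its activations. Reject it permanently when the sum falls below $-\Gamma$.

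If $b_0=1$, the increments have mean at most $-\Delta_0/2$. By Wald's identity, rejection takes at most $2(\Gamma+1)/\Delta_0$ activations in expectation. If the candidate has no defects, the increments have mean $\Delta_0/2$. By Hoeffding's lemma, $\exp(-4\Delta_0\cdot\text{sum})$ is then a supermartingale, so the probability of ever rejecting is at most $e^{-4}$.

**The learner.** After step $r_0$, call a candidate *eligible* if its decoded label is $w$, all its signals decoded so far are even, and it has not been rejected. Activate sure arms first, then eligible candidates, then any others. The loss has four parts.

1. The number of slots left for candidates is $(M-N_{\rm sure})^+$. Here $M-N_{\rm sure}$ has mean $\omega N$ and standard deviation at most $\sqrt N/2$. So passive sure arms cost at most $T\sqrt N\le N$.

2. Candidates activated in the first $r_0$ steps cost at most $2\Delta_0r_0(\omega N+\sqrt N)\le4\Gamma\omega N$.

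3. Wrongly decoded arms cost at most $N$. Every other eligible arm has label $w$, and the expected number of candidates with this label is at most $20\omega N$. While such an arm is eligible, the defect $b_0$ costs at most $2(\Gamma+1)$ in expectation. For $k\ge1$, the defect $b_k$ is present with probability $\frac1{2K}$ and costs at most $r_k\Delta_k=\Gamma$.

4. Consider the candidates that have label $w$, no defects, and an active stack that never causes rejection. Their number is binomial with mean at least $\frac18(1-e^{-4})2^{-K}N\ge2\omega N$. They remain eligible unless wrongly decoded. So after step $r_0$, the expected number of ineligible candidates activated per step is at most $\sqrt N+N/T$. These cost at most $2N$.

The total is at most $C\Gamma\omega N$. Since every policy has nonnegative loss, the first claim follows.

A policy that sees the kernels can activate sure arms first and then candidates with no defects. As in parts 1 and 4, its loss is at most $2T\sqrt N\le2N$. This gives the second claim. □

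### B.3 Two limits on every learner

Fix a learner. Let $Y_i(t)$ be the number of activations of arm $i$ in the first $t$ steps.

**Lemma 7.** *Under every $G_w$, and for $1\le k\le K$,*
$$\mathbb E\sum_{\text{candidates }i}\min\{Y_i(T),r_0\}\le516\,\Gamma\cdot\mathrm{Loss},\tag{5}$$
$$\mathbb E\sum_{\substack{\text{candidates }i\\ \text{not }k\text{-matching}}}Y_i(n_k)\le\frac{516\,K}{\Delta_k}\cdot\mathrm{Loss}.\tag{6}$$

*Proof.* Fix an arm in one of the sums. For (5), let $b=b_0$, $\Delta=\Delta_0$ and $Y=\min\{Y_i(T),r_0\}$. For (6), let $b=b_k$, $\Delta=\Delta_k$ and $Y=Y_i(n_k)$. In both cases $Y\le\Delta^{-2}$ by (4), and $b$ is independent of the arm's label, its other defects and $p$.

Condition on these, on its passive stack, on the types and stacks of all other arms, and on the learner's randomness. Then $Y$ is a stopping time for the active stack. Let $\mathbb E_0$ and $\mathbb E_1$ refer to $b=0$ and $b=1$. Let $Z_j$ be the likelihood ratio of $b=1$ to $b=0$ for the first $j$ entries. The $\chi^2$ divergence for one entry is at most $2\Delta^2\cdot\frac{20}3\le14\Delta^2$.

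Let $\tau$ be the first $j$ with $|Z_j-1|>\frac12$, and put $Y'=\min\{Y,\tau\}$. Then
$$\mathbb E_1Y\ge\sum_{j\ge0}\mathbb E_0[Z_j;\,Y'>j]\ge\tfrac12\mathbb E_0Y'.$$
By orthogonality of martingale increments,
$$\mathbb E_0(Z_{Y'}-1)^2\le14\Delta^2\sum_{j\ge0}\mathbb E_0[Z_j^2;\,Y'>j]\le32\Delta^2\,\mathbb E_0Y'.$$
Hence $\Pr_0(\tau\le Y)\le128\Delta^2\,\mathbb E_0Y'$, and
$$\mathbb E_0Y\le\mathbb E_0Y'+\Delta^{-2}\Pr\nolimits_0(\tau\le Y)\le129\,\mathbb E_0Y'\le258\,\mathbb E_1Y.$$
The expected charge for this defect is therefore at least $\Delta\Pr(b=1)\,\mathbb EY/258$. Summing over arms gives both inequalities. □

**Lemma 8.** *Suppose $w$ and $w'$ agree in their first $k\ge1$ bits. Consider the initial states, the labels, and the first $n_k$ entries of both stacks of all $N$ arms. Their joint laws under $G_w$ and $G_{w'}$ are within $1/N$ in total variation.*

*Proof.* Couple the initial states, labels, defects, decoys and first $k$ signals identically. It remains to change the parities of the signals $J_j$ with $j>k$. We do this for one signal of one arm at a time, holding everything else fixed.

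Write $m=m_j$, $s=1/(4B_j)$ and $p=p_0+sJ_j$. Let $f(p)$ be the vector of probabilities of the $2n_k$ stack entries. Its coordinates are polynomials of degree at most $2n_k$. The mixtures for even and odd $J_j$ differ by
$$2^{1-m}\sum_{i=0}^m(-1)^i\binom mi f(p_0+si).\tag{7}$$
This is an $m$-th finite difference, so it vanishes if $m=2n_{j-1}+1>2n_k$.

Otherwise $m\ge3\log_2N$. The $\ell_1$ norm of (7) is at most
$$2^{1-m}s^m\max_{p\in[1/4,1/2]}\|f^{(m)}(p)\|_1 .$$
On the complex circle of radius $ms$ about $p$, the three transition probabilities still sum to $1$. Their real parts are at least $\frac1{10}$, and their imaginary parts are at most $ms$ in absolute value. So their moduli sum to at most $1+15m^2s^2$.

Since $n_km^2s^2\le n_{j-1}m^2s^2=1/(16\Lambda)$, we have $\|f\|_1\le\exp(30n_km^2s^2)\le2$ on this circle. Cauchy's estimate gives
$$\|f^{(m)}(p)\|_1\le\frac{2\,m!}{(ms)^m}\le2s^{-m}.$$
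So (7) has norm at most $4N^{-3}$. Summing over at most $KN$ signals gives $4K/N^2\le1/N$. □

### B.4 Proof of Theorem 2

Draw $w$ uniformly. From now on, expectations and $\mathrm{Loss}$ include this draw. We claim that
$$\mathrm{Loss}\ge cK\Gamma\omega N.\tag{8}$$
We may assume that $\mathrm{Loss}\le K\Gamma\omega N$.

Fix $1\le k<K$. Let $\mathcal A_k$ be the set of $k$-matching candidates with $Y_i(n_k)\ge r_0$. The budget forces candidates to receive at least $n_k\omega N$ activations in the first $n_k$ steps, in expectation.

By (6), those that do not $k$-match receive at most $516K^2r_k\omega N$ activations. By (5), those with $Y_i(n_k)<r_0$ receive at most $516Kr_0\omega N$. Each bound is at most $n_k\omega N/4$, because $n_k=\Lambda^3r_k$ and $K\le\Lambda$. An arm receives at most $n_k$ activations, so
$$\mathbb E|\mathcal A_k|\ge\omega N/2 .$$

Let $\mathcal A'_k$ consist of the arms in $\mathcal A_k$ with $u_{k+1}\ne w_{k+1}$. The set $\mathcal A_k$ is determined by $w_1,\dots,w_k$, the learner's randomness, and the data in Lemma 8. Hence flipping $w_{k+1}$ changes the expected number of its members with a given value of $u_{k+1}$ by at most $1$. Averaging over the two values of $w_{k+1}$ gives
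$$\mathbb E|\mathcal A'_k|\ge\frac{\mathbb E|\mathcal A_k|-1}2\ge\frac{\omega N}5 .$$

The labels in $\mathcal A'_k$ first differ from $w$ at position $k+1$. So $\mathcal A'_1,\dots,\mathcal A'_{K-1}$ are disjoint. Each of their members is activated at least $r_0=\Gamma^2$ times, and (5) yields
$$516\,\Gamma\cdot\mathrm{Loss}\ge(K-1)\,\Gamma^2\,\omega N/5 .$$
This proves (8).

Some $w$ attains the average in (8). Recall that $\Gamma\omega=\Lambda^2/20$. For this $w$, Lemma 6 gives
$$\mathrm{Reg}_T(\pi,G_w)\ge cK\Lambda^2N,\qquad \mathrm{Reg}^*_T(G_w)+N\ln T\le C\Lambda^2N .$$
The competitive ratio is therefore at least $cK$, which is the stated bound. □
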